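\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Bell}{\mathrm{Bell}}
\newcommand{\Fib}{\mathrm{Fib}}

\title{Lower Bounds for Reverse Fa\`a di Bruno Formulas\\ without the Stable Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
The reverse Fa\`a di Bruno formula of Biggin and Lemay expresses the $n$-th reverse derivative of a composite through $2n-1$ derivatives of the inner map and $n$ derivatives of the outer map. It holds in Cartesian reverse differential categories that satisfy an extra axiom, the stable rule. We determine the cost of removing this axiom. Over any field, a formula valid in all Cartesian reverse differential categories needs $\Fib_{n+3}-2$ different multilinear derivative operators for the inner map and $(1+o(1))\Bell_{n-1}$ for the outer map, and both bounds are attained. The second number remains superexponential if iterated transposes of multilinear maps are assumed to be coherent. We also show that, over $\Q$, it is undecidable whether a finite set of consequences of the stable rule suffices for the formula of Biggin and Lemay. Both results come from a construction of Cartesian reverse differential categories out of decorated trees.
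\end{abstract}

\section{Introduction}

Automatic differentiation can push tangent vectors forward along a map or pull cotangent vectors back. The first operation, \textbf{forward differentiation}, is axiomatized by Cartesian differential categories \cite{BCS}. The second, \textbf{reverse differentiation}, is axiomatized by Cartesian reverse differential categories \cite{RDC}, which have become a standard setting for the semantics of gradient-based learning \cite{CGGWZ,WZ}. The two operations can be nested in any order. For smooth functions, every nesting contracts the same derivative tensors, and only the choice of output index varies; see \cite{NL} for a systematic account.

The forward axioms are enough to prove Fa\`a di Bruno's formula for the higher derivatives of a composite \cite{CS,GL}. Biggin and Lemay \cite[Thm 4.5]{BL} found the reverse counterpart of this formula, under an additional axiom that they call the \textbf{stable rule}. They left open whether this rule follows from the other axioms, and conjectured that it is connected with repeated transposition of multilinear maps. There are two natural ways of improving their theorem. One can remove the stable rule and accept a larger formula, or keep the formula and replace the rule by weaker axioms. This paper establishes limits on both.

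To measure a formula for the $n$-th reverse derivative of $g\circ f$, we count the different \textbf{derivative operators} (Def \ref{def:operator}) that it applies to $f$ and to $g$. A derivative operator is any linear combination of multilinear maps obtained by differentiating and transposing in any order. The formula may be of any length, and may use each operator any number of times, at any points. Our main result (Thm \ref{thm:main}) gives the following values for the least possible counts, where $\Fib_n$ and $\Bell_n$ are the Fibonacci and Bell numbers.
\begin{center}
\begin{tabular}{l|c|c}
Extra axiom & Operators applied to $f$ & Operators applied to $g$\\ \hline
none & $\Fib_{n+3}-2$ & $(1+o(1))\,\Bell_{n-1}$\\
stable rule & $2n-1$ & $n$
\end{tabular}
\end{center}
The stable rule splits into two halves (Lemma \ref{lem:rules}). The \textbf{coherence rule} says that an iterated transpose of a multilinear map depends only on which argument ends up as the output. The \textbf{commutation rule} says that transposition commutes with differentiation in a parameter. Neither half brings the count for $g$ down to an exponential: it is at least $(\lceil n/2\rceil-2)!$ under the first, and at least $\Bell_{n-2}$ under the second. In particular, the stable rule does not follow from the axioms even when all transposes of multilinear maps are coherent.

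Our second result (Thm \ref{thm:undecidable}) concerns weaker axioms. Over $\Q$, no algorithm decides whether a given finite set of second-order identities implies the formula of Biggin and Lemay, even if each identity is a consequence of the stable rule. This is analogous to the theorem of Linial and Post \cite{LP} that one cannot recognize the finite axiomatizations of propositional logic.

Both proofs need models in which transposition is as unconstrained as the axioms permit. We build them from \textbf{derivative systems} (Def \ref{def:system}). The method of checking the reverse axioms on generators is due to Wilson and Zanasi \cite[Sec 3]{WZ}. What we add is the list of relations that the generators must satisfy, together with normal forms for these relations. As a consequence, the identities valid in all Cartesian reverse differential categories over a computable field are decidable (Thm \ref{thm:free}). For forward differentiation, a complete term logic is given in \cite[Sec 4]{BCS}, and Plotkin \cite{Plotkin} proved completeness and decidability for the rules of partial differentiation over rings.

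\textbf{Conventions:} We fix a field $k$, and abbreviate Cartesian $k$-reverse differential category to CRDC. Composition is written $g\circ f$, and maps out of products are written with variables. Projections are $\pi_j$, and $\iota_j=\langle 0,\dots,1,\dots,0\rangle$. We put $[n]=\{1,\dots,n\}$ and $\Fib_1=\Fib_2=1$, and $\Bell_n$ is the number of partitions of $[n]$.

\section{Iterated Transposes}

In this section, we recall the axioms and introduce a notation that keeps track of the order in which derivatives and transposes are taken.

A \textbf{Cartesian left $k$-linear category} is a category with finite products whose hom-sets are $k$-vector spaces, such that precomposition with any map and postcomposition with any projection are linear.

\begin{definition}[{\cite[Def 13]{RDC}, \cite[Def 2.1]{BL}}]
A \textbf{CRDC} is a Cartesian left $k$-linear category with an operation sending $f:A\to B$ to $\R[f]:A\times B\to A$, subject to the axioms below. We write $\R_j[f]=\pi_j\circ\R[f]$ for partial reverse derivatives and $\D[f](a,u)=\R_2[\R[f]](a,0,u)$ for the forward derivative. The partial forward derivative is $\D_j[f](a,u)=\D[f](a,\iota_ju)$.
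\begin{enumerate}[{\bf [RD.1]}]
\item $\R[f]$ is $k$-linear in $f$.
\item $\R[f](a,b)$ is $k$-linear in $b$.
\item $\R[1](a,b)=b$ and $\R[\pi_j](a,b)=\iota_j b$.
\item $\R[\langle f_1,\dots,f_m\rangle](a,(b_1,\dots,b_m))=\sum_j\R[f_j](a,b_j)$.
\item $\R[g\circ f](a,b)=\R[f](a,\R[g](f(a),b))$.
\item $\R_2[\D[f]](a,0,b)=\R[f](a,b)$.
\item $\D_1[\D[f]](a,u,v)=\D_1[\D[f]](a,v,u)$.
\end{enumerate}
\end{definition}

We use the following facts freely. The operation $\D$ satisfies the axioms of a Cartesian differential category \cite[Thm 16]{RDC}. Partial reverse derivatives satisfy the seven axioms with the other variables as parameters \cite[Lemma 2.6]{BL}, and they commute with substitution in those parameters. Partial reverse and partial forward derivatives are transposes of one another \cite[Lemma 3.5]{BL}.

\begin{definition}
Let $L$ be a finite set of \textbf{legs} with a chosen \textbf{root} $i\in L$. The other legs are \textbf{inputs}. A \textbf{form} is a map
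\[ \phi:X_1\times\dots\times X_q\times\prod_{j\in L\setminus\{i\}}A_j\to A_i\qquad(q\geq0) \]
which is $k$-linear in each $A_j$. We write it as $\phi(x;v)$ and call $x$ the \textbf{base point}. The arguments $v_j$ are identified by their legs, not by their positions. We define three operations.
\begin{enumerate}[(i)]
\item For an input $j$, the \textbf{transpose} $t_j\phi$ is the partial reverse derivative in $v_j$ at $v_j=0$. Its root is $j$, and its cotangent argument occupies the leg $i$.
\item For $h\notin L$, the map $d^c_h\phi$ is the partial forward derivative in $x_c$. Its root is $i$, and its tangent argument occupies the new leg $h$. We omit $c$ when it plays no role.
\item For an input $j$, we put $\ell_j\phi=t_it_j\phi$.
\end{enumerate}
\end{definition}

Thus $\ell_j\phi$ is the partial forward derivative in $v_j$ at $0$, and $\phi$ is $\D$-linear in $v_j$, in the sense of \cite{BL}, exactly when $\ell_j\phi=\phi$. A $k$-linear map need not be $\D$-linear. Below, $v_{\hat\jmath}$ denotes $v$ with $v_j$ omitted.

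\begin{lemma}\label{lem:relations}
The operations $t_j$ and $d^c_h$ send forms to forms. Whenever they are defined, they satisfy
\begin{enumerate}[{\bf [S.1]}]
\item $t_j\ell_j=t_j$;
\item $\ell_j\ell_{j'}=\ell_{j'}\ell_j$;
\item $\ell_hd^c_h=d^c_h$, and $\ell_jd^c_h=d^c_h\ell_j$ for $j\neq h$;
\item $d^c_hd^{c'}_{h'}=d^{c'}_{h'}d^c_h$.
\end{enumerate}
The total derivatives of a form are
\begin{align}
\R[\phi]((x,v),b)&=\Big(\big(t_hd^c_h\phi(x;v,b)\big)_c,\ \big(t_j\phi(x;v_{\hat\jmath},b)\big)_j\Big),\label{eq:R}\\
\D[\phi]((x,v),(x',v'))&=\sum_c d^c_h\phi(x;v,x'_c)+\sum_j\ell_j\phi(x;v_{\hat\jmath},v'_j).\label{eq:D}
\end{align}
\end{lemma}
\begin{proof}
Linearity in the new argument follows from \textbf{[RD.2]}. Linearity in the old ones follows from \textbf{[RD.1]} and substitution in parameters. Differentiating $\phi(x;v_{\hat\jmath},v_j+y)=\phi(x;v)+\phi(x;v_{\hat\jmath},y)$ in $y$ at $0$ shows that the partial derivatives in $v_j$ do not depend on $v_j$. This gives \eqref{eq:R} and \eqref{eq:D}. The relation \textbf{[S.1]} is \textbf{[RD.6]} with parameters. The first part of \textbf{[S.3]} says that a forward derivative is $\D$-linear in its tangent argument. The remaining relations express the symmetry of mixed partial forward derivatives.
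\end{proof}

\begin{definition}\label{def:operator}
Regard $f:A\to B$ as a form with $q=1$ and the single leg $0$. For a word $w$, define $f_w$ by starting from $f$ and reading $w$ from left to right. On reading the letter $j$, do nothing if $j$ is the root, apply $t_j$ if $j$ is an input, and apply $t_jd_j$ if $j$ is not yet a leg. A \textbf{derivative operator} of order $m\geq1$ is a linear combination $\delta[f]=\sum_w c_wf_w$, where all the words have the same set of $m$ non-zero letters and the same last letter.
\end{definition}

\begin{example}
We have $\R[f]=f_1$ and $\D[f]=f_{10}$. The higher reverse and forward derivatives of \cite{BL} are
\[ \rho^{(n)}[f]=f_{1\,2\,\cdots\,n},\qquad \partial^{(n)}[f]=f_{1\,0\,2\,0\,\cdots\,n\,0}. \]
We write $\rho^{(n)}[f](x;b,a_1,\dots,a_{n-1})$, with $b$ in the leg $0$ and $a_j$ in the leg $j$. Since $d_j=t_it_jd_j$ at the root $i$, every form obtained from $f$ by the operations $t$ and $d$ is some $f_w$.
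\end{example}

Identities of order two can be checked on generators, as follows. Let $\phi$ be a form with root $0$, and let $\bar\phi$ be the same map with all its variables regarded as a single base point. If $w$ has non-zero letters $1$ and $2$, then the legs $1$ and $2$ of $\bar\phi_w$ have a product type. Composing them with injections, or with a projection at the root, gives one \textbf{component} for each pair $(y_1,y_2)$ of variables of $\phi$. The components determine $\bar\phi_w$.

\begin{lemma}\label{lem:second}
\begin{enumerate}[(i)]
\item The $(y_1,y_2)$-component of $\bar\phi_w$ is zero if $y_1=y_2=v_j$. Otherwise it is obtained by reading $w$ starting from $\phi$, where the letter $s\in\{1,2\}$ stands for the leg $j$ if $y_s=v_j$, and for a new leg created by $d^c$ if $y_s=x_c$.
\item For a derivative operator $\delta$ of order two, the maps $f$ with $\delta[f]=0$ include identities and projections, and are closed under composition, tuples and linear combinations.
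\end{enumerate}
\end{lemma}
\begin{proof}
(i) Transposition exchanges injections and projections, so it commutes with taking components. At the first occurrence of the letter $s$ we take a total reverse derivative, whose $y_s$-component is given by \eqref{eq:R}. If $y_1=y_2=v_j$, then the first derivative no longer depends on $v_j$, so the second vanishes.

(ii) If $w$ ends in $0$, we claim that
\begin{equation}\label{eq:second}
(g\circ f)_w(x;u_1,u_2)=g_w\big(f(x);\D[f](x,u_1),\D[f](x,u_2)\big)+\D[g]\big(f(x),f_w(x;u_1,u_2)\big),
\end{equation}
and that otherwise
\[ (g\circ f)_w(x;b,u)=\R[f]\big(x,g_w(f(x);b,\D[f](x,u))\big)+f_w\big(x;\R[g](f(x),b),u\big). \]
Just before its second new letter, the word has produced $\R[g\circ f]$ or $\D[g\circ f]$. Taking the reverse derivative in $x$ of the corresponding chain rule gives the second equation. Each later letter transposes both sides, and by \textbf{[RD.5]} this turns the equation for one root into the equation for the next. This proves the claim, and hence closure under composition. Closure under linear combinations is \textbf{[RD.1]}. The first derivatives of identities, projections and injections do not depend on the base point, so $\delta$ vanishes on these maps. Finally, $\langle f_1,\dots,f_m\rangle=\sum_j\iota_j\circ f_j$.
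\end{proof}

\begin{definition}
A CRDC satisfies the \textbf{stable rule} \cite[Def 4.2]{BL} if $f_{12}=f_{102}$ for all $f$. It satisfies the \textbf{commutation rule} if $f_{121}=f_{201}$ for all $f$, and the \textbf{coherence rule} if $f_{2012}=f_{102}$ for all $f$.
\end{definition}

The next lemma explains the names. Its second condition is the symmetry between inputs and output that is familiar from cyclic operads \cite{GK}.

\begin{lemma}\label{lem:rules}
\begin{enumerate}[(i)]
\item The commutation rule holds if and only if $d_ht_j\phi=t_jd_h\phi$ for all forms $\phi$ and inputs $j$.
\item The coherence rule holds if and only if, for every form that is $\D$-linear in all inputs, each iterated transpose is again $\D$-linear in all inputs and depends only on its root.
\item The stable rule holds if and only if both of these rules hold. In that case, $f_w$ depends only on the set of non-zero letters of $w$ and its last letter.
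\end{enumerate}
\end{lemma}
\begin{proof}
Using \textbf{[S.3]} and \textbf{[S.4]}, we have
\[ f_{121}=d_2t_1d_1f,\quad f_{201}=t_1d_2d_1f,\quad f_{2012}=t_2t_1d_2d_1f,\quad f_{102}=t_2d_2d_1f. \]
So the conditions in (i) and (ii), applied to $d_1f$ and $d_2d_1f$ respectively, imply the rules.

Conversely, the $(v_j,x_c)$-component of the commutation rule for $\bar\phi$ is the condition in (i). If $\phi$ is $\D$-linear in all inputs, the $(v_j,v_h)$-component of the coherence rule is $t_ht_j\phi=t_h\phi$ for distinct inputs $j,h$. Also $t_0t_j\phi=\phi$. Hence the set consisting of $\phi$ and the $t_j\phi$ is closed under transposes and has one member for each root. Every $\ell$ therefore fixes its members, which proves (ii).

The components of the stable rule include
\[ t_ht_j\phi=t_h\ell_j\phi\quad(\text{$j,h$ distinct inputs}),\qquad t_hd_ht_j\phi=t_hd_h\ell_j\phi\quad(h\text{ new}). \]
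The first, applied to $d_2d_1f$, is the coherence rule. Apply $t_j$ to the second. The left side becomes $\ell_hd_ht_j\phi=d_ht_j\phi$. By the first identity, the right side becomes $t_j\ell_hd_h\ell_j\phi=t_jd_h\phi$. So the commutation rule holds too.

Conversely, assume both rules. By (i), all the operations $d$ in $f_w$ can be performed first, so $f_w$ is an iterated transpose of $\partial^{(m)}[f]$. By (ii), it depends only on its legs and root. In particular $f_{12}=f_{102}$.
\end{proof}

We finish the section by recording what repeated use of \textbf{[RD.5]} gives. For a non-empty $S\subseteq[n]$, let $w(S)$ be the word of length $n$ whose $j$-th letter is $j$ if $j\in S$ and $0$ otherwise. For a partition $P$ of $[n]$, let $w(P)$ be the word whose $j$-th letter is the block containing $j$, and let $S_*$ be the block containing $n$. Write $a_S=(a_j)_{j\in S}$.

\begin{lemma}\label{lem:expand}
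In every CRDC, $\rho^{(n)}[g\circ f](x;b,a_1,\dots,a_{n-1})$ equals
\begin{equation}\label{eq:expand}
\sum_P f_{w(S_*)}\Big(x;\ g_{w(P)}\big(f(x);b,(f_{w(S)}(x;a_S))_{S\in P\setminus\{S_*\}}\big),\ a_{S_*\setminus\{n\}}\Big),
\end{equation}
where the value of $g_{w(P)}$ occupies the leg $0$ of $f_{w(S_*)}$.
\end{lemma}
\begin{proof}
For $n=1$ this is \textbf{[RD.5]}. Take the reverse derivative in $x$ of the summand for $P$, with cotangent $a_n$, using \eqref{eq:R}. There is one term for each occurrence of $x$.

The base point of the outermost form contributes $t_{n+1}d_{n+1}f_{w(S_*)}$, with the other forms unchanged. This is the summand in which $n+1$ joins $S_*$. For all the other occurrences, the cotangent passed to $g_{w(P)}$ is $t_0f_{w(S_*)}(x;a_{S_*})$. The base point $f(x)$ then contributes $\R[f]$ applied to $t_hd_hg_{w(P)}$, which is the summand in which $h=\{n+1\}$ is a new block. The base point of $f_{w(S)}$ contributes $t_{n+1}d_{n+1}f_{w(S)}$ applied to $t_Sg_{w(P)}$, which is the summand in which $n+1$ joins $S$. Each partition of $[n+1]$ arises once.
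\end{proof}

Under the stable rule, Lemma \ref{lem:rules} turns this into the formula of Biggin and Lemay, up to the numbering of the arguments:
\begin{equation}\label{eq:BL}\tag{BL$_n$}
\begin{split}
&\rho^{(n)}[g\circ f](x;b,a_1,\dots,a_{n-1})\\
&\quad=\sum_P \rho^{(|S_*|)}[f]\Big(x;\ \rho^{(|P|)}[g]\big(f(x);b,(\partial^{(|S|)}[f](x;a_S))_{S\neq S_*}\big),\ a_{S_*\setminus\{n\}}\Big).
\end{split}
\end{equation}

\section{Reverse Differentiation of Trees}

We now prove a converse of Lemma \ref{lem:relations}: any family of operations satisfying \textbf{[S.1]}--\textbf{[S.4]} is realized in a CRDC.

\begin{definition}\label{def:system}
A \textbf{derivative system} $V$ consists of vector spaces $V_q(L,i)$, for $q\geq0$ and finite rooted sets $(L,i)$, which are functorial in root-preserving bijections, called \textbf{relabellings}, together with linear maps
\[ t_j:V_q(L,i)\to V_q(L,j),\qquad d^c_h:V_q(L,i)\to V_q(L\cup\{h\},i) \]
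for $j\in L\setminus\{i\}$, $h\notin L$ and $1\leq c\leq q$. These maps must be compatible with relabelling and satisfy \textbf{[S.1]}--\textbf{[S.4]}, where $\ell_j=t_it_j$. A system of sets satisfying the same conditions is identified with its linear span.
\end{definition}

Consider the one-sorted algebraic theory which extends that of vector spaces by an operation $\phi(x_1,\dots,x_q;(v_j)_{j\neq i})$ for each $\phi\in V_q(L,i)$. Its equations say that this expression is linear in $\phi$ and in each $v_j$, and is invariant under relabelling. Let $T(\Gamma)$ be its free algebra on a set $\Gamma$ of variables. Let $\X_V$ be the category whose objects are natural numbers, whose maps $m\to m'$ are $m'$-tuples in $T(\{y_1,\dots,y_m\})$, and whose composition is substitution. This is a Cartesian left $k$-linear category.

We need an explicit description of $T=T(\Gamma)$. It is the initial algebra of the following functor on vector spaces, where the subscript $\Sigma_m$ denotes coinvariants:
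\[ F(U)=k\Gamma\oplus\bigoplus_{q,m\geq0}\ \bigoplus_{x\in U^q}\big(V_q(\{0,\dots,m\},0)\otimes U^{\otimes m}\big)_{\Sigma_m}. \]
This functor preserves injections, since they split, and it preserves unions of chains. So $T=\bigcup_rF^r(0)$ and $T\cong F(T)$. Expanding the tensor factors repeatedly gives
\begin{equation}\label{eq:trees}
T\cong\bigoplus_{\mathfrak t}\Big(\bigotimes_{\nu\in\mathfrak t}V_\nu\Big)_{\mathrm{Aut}(\mathfrak t)}.
\end{equation}
Here $\mathfrak t$ ranges over isomorphism classes of \textbf{shapes}. A shape is either a leaf labelled by a variable, or a node labelled by a base point in some $T^q$ together with a finite, possibly empty, family of shapes. For a node $\nu$, the space $V_\nu$ is $V_q(L,i)$, where $L$ is the set of edges at $\nu$ and $i$ is the outgoing edge.

\begin{theorem}\label{thm:model}
For every derivative system $V$, the category $\X_V$ is a CRDC in which the operations $t_j$ and $d^c_h$ on the generating forms are those of $V$.
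\end{theorem}
\begin{proof}
We follow the strategy of \cite[Sec 3]{WZ}. Consider the category of lenses \cite{CGGWZ} whose maps are pairs $(f:A\to B,\ f^*:A\times B\to A)$ in $\X_V$, with $f^*$ being $k$-linear in $B$. Its identities, projections, tuples and composition are given by the formulas in \textbf{[RD.3]}--\textbf{[RD.5]}. With componentwise linear combinations, it is a Cartesian left $k$-linear category.

Send a generator $\phi$ to $(\phi,\phi^*)$, where $\phi^*$ is the right side of \eqref{eq:R}, computed in $V$. This assignment is linear in $\phi$ and invariant under relabelling. It also respects linearity in $v_j$, because the $j$-th component of $\phi^*$ does not involve $v_j$ and all the other components are linear in $v_j$. It therefore extends to a functor $f\mapsto(f,\R[f])$ preserving products and linear combinations. This defines $\R$ and proves \textbf{[RD.1]}--\textbf{[RD.5]}.

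These five axioms already give the reverse chain rule with parameters. Applying it in $b$ to \textbf{[RD.5]}, and using $\R[g](f(a),0)=0$, gives $\D[g\circ f](a,u)=\D[g](f(a),\D[f](a,u))$. Similarly, $\D$ preserves tuples and linear combinations, and $\D[\pi_j](a,u)=\pi_ju$. On a generator, transposing \eqref{eq:R} in $b$ and using $\ell_hd_h=d_h$ gives \eqref{eq:D}.

It follows in the same way that the left side of \textbf{[RD.6]}, as a function of $f$, satisfies \textbf{[RD.1]} and \textbf{[RD.3]}--\textbf{[RD.5]}. So it suffices to check \textbf{[RD.6]} on generators. There, transposing \eqref{eq:D} gives back \eqref{eq:R} by \textbf{[S.1]}.

By \textbf{[RD.6]}, the partial forward derivative of $\D[g]$ in its tangent argument is $\D[g]$. Differentiating the forward chain rule therefore gives \eqref{eq:second} with $f_w=\D_1[\D[f]]$. Hence the maps satisfying \textbf{[RD.7]} are closed under composition. They also include projections and are closed under tuples and linear combinations. On a generator, applying \eqref{eq:D} twice gives a sum of the forms $d^{c'}_{h'}d^c_h\phi$, $\ell_jd^c_h\phi$, $d^c_h\ell_j\phi$ and $\ell_{j'}\ell_j\phi$ with $j\neq j'$. This sum is symmetric in the two tangent vectors by \textbf{[S.2]}--\textbf{[S.4]}.
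\end{proof}

Our first example will turn out to be universal.

\begin{example}\label{ex:history}
Fix a function symbol $f$ of arity $q$. A \textbf{history} is a sequence of \textbf{stations}
\[ H=(r_0,E_0)(r_1,E_1)\cdots(r_p,E_p)\qquad(p\geq0), \]
where $r_s$ is a leg and $E_s$ is a finite set of legs not containing $r_s$. We require that $E_s$ contain $r_{s-1}$ and $r_{s+1}$ whenever these exist, and that $|E_s|\geq2$ for $0<s<p$. The legs of $H$ are the elements of $\{r_0\}\cup\bigcup_sE_s$, and its root is $r_p$. Each leg other than $r_0$ carries a colour in $[q]$. The symbol $f$ is identified with $(0,\emptyset)$.

The operation $d^c_h$ adds $h$ to $E_p$, with colour $c$. The operation $t_j$ has two cases.
\begin{itemize}
\item \textbf{Pop:} if $p\geq1$ and $E_p=\{j\}$, delete the last station.
\item \textbf{Push:} otherwise, add $j$ to $E_p$ and append $(j,\{r_p\})$.
\end{itemize}
In either case, $\ell_j$ simply adds $j$ to $E_p$. Indeed, after a push, the return to $r_p$ is a pop. After a pop, the return is a push, because $p-1=0$ or $|E_{p-1}|\geq2$, and it restores $H$. The relations \textbf{[S.2]}--\textbf{[S.4]} are now immediate. So is \textbf{[S.1]}, since adding $j$ to $E_p$ changes neither the case nor the result of $t_j$. Thus the histories of the symbols of a signature form a derivative system $\mathcal H$.
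\end{example}

\begin{theorem}\label{thm:free}
Consider terms over a many-sorted signature, built from variables, function symbols, linear combinations and partial reverse derivatives. Two terms of the same sort are equal under every interpretation in every CRDC if and only if they are equal in $\X_{\mathcal H}$, with all sorts interpreted as the object $1$. If $k$ is computable, this is decidable.
\end{theorem}
\begin{proof}
One direction is Theorem \ref{thm:model}. For the other, fix an interpretation in a CRDC. For a history $H$ of $f$, define a form $f^H$ as follows. Start from $f$ with root $r_0$. For $s=0,\dots,p$ in turn, and for each $j\in E_s$, apply $d^c_j$ if $j$ is not yet a leg and has colour $c$, and apply $\ell_j$ otherwise. Then, if $s<p$, apply $t_{r_{s+1}}$. The order within a station is irrelevant by \textbf{[S.2]}--\textbf{[S.4]}. Moreover $\ell_jf^H=f^H$ for $j\in E_p$, since $\ell_j$ is idempotent by \textbf{[S.1]}.

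Clearly $f^{d_hH}=d_hf^H$. Put $i=r_p$. If $t_j$ is a push, then $f^{t_jH}=\ell_it_j\ell_jf^H=t_jf^H$, because $\ell_it_j=t_j\ell_j=t_j$. If it is a pop with result $H'$, then $H$ is obtained from $H'$ by a push, so $t_jf^H=t_jt_if^{H'}=\ell_if^{H'}=f^{H'}$. Thus $H\mapsto f^H$ commutes with all the operations.

Given a term, eliminate its reverse derivatives from the inside out, using \textbf{[RD.1]}, \textbf{[RD.3]}--\textbf{[RD.5]} and \eqref{eq:R}. Then expand by multilinearity and collect isomorphic trees, recursively in the base points. Each step is valid both in $\X_{\mathcal H}$ and in the given interpretation. The steps respect sorts, since the symbol, the leg $r_0$ and the colours determine the sort of every leg. The result is a linear combination of isomorphism classes of shapes decorated by histories, and by \eqref{eq:trees} these form a basis of $T(\Gamma)$. So terms that are equal in $\X_{\mathcal H}$ give the same result. The procedure is effective when $k$ is computable.
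\end{proof}

\begin{example}\label{ex:three}
Here are three more systems of sets, all with $q=1$. An element consists of a finite set $L$ of legs, an origin $o\in L$, a root, and the further data described below. In each system, the element with the single leg $0$ plays the role of a function symbol.
\begin{enumerate}[(i)]
\item In $\mathcal S$ there are no further data. The operation $t_j$ moves the root, and $d_h$ adds a leg.
\item In $\mathcal W$ there is a walk $o=r_0,r_1,\dots,r_p$ in $L$, ending at the root, in which each entry differs from the previous two. The operation $t_j$ deletes $r_p$ if $j=r_{p-1}$, and appends $j$ otherwise. The operation $d_h$ adds a leg and leaves the walk unchanged.
\item In $\mathcal B$ there is a list $(p_1,E_1)\cdots(p_m,E_m)$, where the sets $E_s$ partition $L\setminus\{o\}$ and the legs $p_s\in L$ satisfy $p_s\neq p_{s+1}$. The operation $t_j$ moves the root and leaves the list unchanged. At the root $i$, the operation $d_h$ adds $h$ to $E_m$ if $m\geq1$ and $p_m=i$, and appends $(i,\{h\})$ otherwise.
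\end{enumerate}
In all three, $\ell_j$ is the identity and consecutive operations $d$ commute, so \textbf{[S.1]}--\textbf{[S.4]} hold. In $\mathcal S$ and $\mathcal W$, the operations $d_h$ and $t_j$ commute, so all components of the commutation rule hold on generators. In $\mathcal S$ and $\mathcal B$, we have $t_ht_j=t_h$ for distinct inputs, so the same is true of the coherence rule. By Lemmas \ref{lem:second} and \ref{lem:rules}, the category $\X_{\mathcal W}$ satisfies the commutation rule, $\X_{\mathcal B}$ the coherence rule, and $\X_{\mathcal S}$ the stable rule. The same holds for disjoint unions of copies of one of these systems.
\end{example}

\section{Replacing the Stable Rule}

In this section $k=\Q$. We show that the transposes of a form with two inputs can simulate arbitrary linear operators, and deduce that sufficient hypotheses for \eqref{eq:BL} cannot be recognized.

A \textbf{binary form} is a form with two inputs, listed in a chosen order. Let $\sigma$ reverse this order. Let $\tau$ transpose in the first input, with the old root becoming the first input. Grade the free algebra $\Lambda=\Q\langle\tau,\sigma\rangle$ by the permutations of $\{0,1,2\}$, with $\deg\tau=(0\,1)$ and $\deg\sigma=(1\,2)$. A monomial of trivial degree restores the root and the order of the inputs. So the elements of trivial degree act on the binary forms of any given type. Put
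\[ e=\tau^2\sigma\tau^2\sigma,\qquad u=e-(e\tau e)^2, \]
and let $K$ be the part of the ideal $\Lambda u\Lambda$ of trivial degree. It is closed under products.

\begin{lemma}\label{lem:wild}
Let $Q=\Q\langle z_1,z_2,z_3,z_4\rangle$ be a free algebra. There is an algebra homomorphism $\theta:\Lambda\to M_{24}(Q)$ such that:
\begin{enumerate}[(i)]
\item in its image, $\sigma^2=1$, $\tau^3=\tau$, and $\tau^2$ commutes with $\sigma\tau^2\sigma$;
\item $\theta(K)=M_{24}(Q)$;
\item for each non-zero $Q$-module $N$, some $m\in N^{24}$ satisfies $(\sigma\tau)^3m\neq0$ and $(\sigma\tau)^3m\neq em$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every square matrix $Z$, the matrix
$J(Z)=\left(\begin{smallmatrix}Z&1-Z^2\\1&-Z\end{smallmatrix}\right)$
is an involution. Take the $4\times4$ matrix $Z=\sum_i(z_iE_{i,i}+E_{i,i+1})$, with indices modulo $4$. Define $8\times8$ matrices $J=J(Z)$ and $s=\mathrm{diag}(2,3,\dots,9)$, and set
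\[ \theta(\tau)=\begin{pmatrix}s&1-s^2&0\\1&-s&0\\0&0&0\end{pmatrix},\qquad
\theta(\sigma)=\begin{pmatrix}J&0&0\\0&0&1\\0&1&0\end{pmatrix}. \]
Then $\theta(\tau^2)=\mathrm{diag}(1,1,0)$ and $\theta(\sigma\tau^2\sigma)=\mathrm{diag}(1,0,1)$, which gives (i).

The matrices $s$ and $J$ generate $M_8(Q)$. Indeed, polynomials in $s$ give all the $E_{i,i}$, so the algebra they generate contains each entry of $J$ in isolation. Index the second half of the coordinates by primes. The entries of $J$ at $(i,i+1)$, $(i',i)$ and $(i,(i+2)')$ are $\pm1$, and these positions form a strongly connected graph. So the algebra contains all matrix units, and the diagonal of $Z$ supplies the $z_i$.

Write $\mathsf E_{ab}$ for the block matrix units. We have
\begin{gather*}
\theta(e)=\mathsf E_{11},\qquad\theta(e\tau e)=s\mathsf E_{11},\qquad\theta(e\sigma e)=J\mathsf E_{11},\\
\theta((1-e)\tau e)=\mathsf E_{21},\qquad\theta(e\tau(1-e))=(1-s^2)\mathsf E_{12}.
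\end{gather*}
Since $1-s^2$ is invertible and $\theta(\sigma)$ exchanges the last two blocks, $\theta$ is onto. The matrix $\theta(u)=(1-s^2)\mathsf E_{11}$ generates the unit ideal, so $\theta(\Lambda u\Lambda)=M_{24}(Q)$.

It remains to correct the degrees. The squares of the diagonal entries of $s$ are distinct and non-zero, so some odd polynomial in $e\tau e$ has image $\mathsf E_{11}$. This element has degree $(0\,1)$. Multiplying it by $\sigma$ on both sides gives an element of degree $(0\,2)$ with the same image. Taking products, we find an element $e_\gamma$ of each degree $\gamma$ with image $\mathsf E_{11}$. For monomials $\alpha,\beta$ we have $\theta(\alpha u\beta)=\theta(\alpha ue_\gamma\beta)$, and $\alpha ue_\gamma\beta\in K$ for a suitable $\gamma$. This proves (ii).

Finally, take $m=(v,0,0)$ with $v\neq0$. Then $em=m$ and $(\sigma\tau)^3m=((Js)^3v,0,(Js)^2v)$. Since $Js$ is invertible, (iii) follows.
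\end{proof}

Each $p\in K$ determines a derivative operator $p[f]$ of order two. Starting from the root $0$ and the inputs $(1,2)$, a monomial of $p$ moves the root along a word $w$ ending in $0$. This word contains both $1$ and $2$, because the monomial has $e$ as a factor. We obtain $p[f]$ by replacing each monomial by the corresponding $f_w$.

\begin{theorem}\label{thm:undecidable}
Let $k=\Q$. The following problem is undecidable. The input is a finite set $\mathcal E$ of identities $\delta[f]=0$, where each $\delta$ is a derivative operator of order two and each identity follows from the stable rule. The question is whether every CRDC in which $\mathcal E$ holds for all $f$ satisfies \eqref{eq:BL} for all $n$. The problem remains undecidable if the conclusion is replaced by the single case $n=3$, or by the stable rule.
\end{theorem}
\begin{proof}
Fix a finitely presented semigroup $G=\langle z_1,z_2\mid U_j=U'_j\rangle$ with undecidable word problem \cite{Post,Hall}. By Lemma \ref{lem:wild}, we may fix $X_1,\dots,X_4\in K$ such that $\theta(X_i)$ is $z_i$ times the identity matrix. For a non-empty word $W$ in $z_1,z_2$, let $W(X)\in K$ be the same word in $X_1,X_2$. Let $\Delta[f]=f_{12}-f_{102}$, with its inputs in the order $(0,1)$.

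Given non-empty words $W$ and $W'$, put $p=X_3(W(X)-W'(X))X_4$, and let $\mathcal E$ consist of
\[ \big(U_j(X)-U'_j(X)\big)[f]=0\quad\text{for all }j,\qquad (1-p)\Delta[f]=0. \]
The last operator is again of order two, since applying a monomial of $p$ only appends letters to a word. In each operator the coefficients sum to zero, so $\mathcal E$ follows from the stable rule by Lemma \ref{lem:rules}(iii). We show that $\mathcal E$ implies the stable rule if $W=W'$ in $G$, and that otherwise it does not imply (BL$_3$). This proves all three assertions.

Suppose that $W=W'$ in $G$, and that $\mathcal E$ holds in some CRDC. By Lemma \ref{lem:second}(i), $U_j(X)$ and $U'_j(X)$ act equally on all binary forms. Hence so do $W(X)$ and $W'(X)$, and $p$ acts as zero. The last identity then reads $\Delta[f]=0$, which is the stable rule.

Suppose that $W\neq W'$ in $G$. Let $N$ be a countably infinite direct sum of copies of the monoid algebra of $G\sqcup\{1\}$, with $z_1,z_2$ acting by left multiplication. It has countable dimension, and $W-W'$ has infinite rank on it. Let $z_4$ act as an isomorphism of $N$ onto a complement of the kernel of $W-W'$, and let $z_3$ act as a left inverse of $(W-W')z_4$. On $M=N^{24}$, the elements $U_j(X)-U'_j(X)$ and $1-p$ then act as zero.

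Define a derivative system $V$ which is zero except for $q=0$ and $|L|=3$. The space $V_0(\{i,j,h\},i)$ is a copy of $M$, whose elements are written $m[i;j,h]$, and we put
\[ m[i;j,h]=(\sigma m)[i;h,j],\qquad t_j\big(m[i;j,h]\big)=(\tau m)[j;i,h]. \]
By Lemma \ref{lem:wild}(i), this is well defined and satisfies \textbf{[S.1]} and \textbf{[S.2]}. There are no operations $d$. By Lemma \ref{lem:second}(i), all components of the identities in $\mathcal E$ vanish on the generators. By Lemma \ref{lem:second}(ii), $\X_V$ satisfies $\mathcal E$.

On elements $m[0;1,2]$, the operator $t_0t_2t_1$ acts as $(\sigma\tau)^3$, and $\ell_2\ell_1$ acts as $e$. By Lemma \ref{lem:wild}(iii), there is therefore a generator $\phi$ with
\[ t_2t_1\phi\neq0,\qquad \chi=(t_0t_2t_1-\ell_2\ell_1)\phi\neq0. \]
Take $f(y_1,y_2,y_3)=(\phi(y_1,y_2),y_3)$ and $g=\bar\phi$. Compare \eqref{eq:expand} with the right side of (BL$_3$) at $x=0$, $a_1=(y,0,0)$ and $a_2=(0,y',0)$. Since $\D[f](0,a_1)=\D[f](0,a_2)=0$, the summands with a block $\{1\}$ or $\{2\}$ vanish in both. The summands with a single block agree. The difference is therefore
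\[ \R[f]\Big(0,\ \rho^{(2)}[g]\big(0;b,(f_{120}-f_{1020})(0;a_1,a_2)\big)\Big). \]
By Lemma \ref{lem:second}(i), its third coordinate is $(t_2t_1\phi)(b,\chi(y,y'))$. In \eqref{eq:trees}, this is a tensor product of two non-zero vectors, on a shape without non-trivial automorphisms. So it is non-zero, and (BL$_3$) fails in $\X_V$.
\end{proof}

\section{Removing the Stable Rule}

We can now bound the number of derivatives needed by any higher-order reverse chain rule.

\begin{definition}
Let $\mathcal C$ be a class of CRDCs. A \textbf{reverse Fa\`a di Bruno formula of order $n$} for $\mathcal C$ is an expression which equals $\rho^{(n)}[g\circ f](x;b,a_1,\dots,a_{n-1})$ for all composable $f$ and $g$ in all members of $\mathcal C$. It may be built by substitution and linear combination from these variables, the maps $f$ and $g$, and maps $\delta[f]$ and $\delta[g]$ for derivative operators $\delta$. Its \textbf{inner cost} is the number of different operators applied to $f$, and its \textbf{outer cost} is the number applied to $g$.
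\end{definition}

There is no restriction on the orders of the operators, their base points or their arguments. In particular, permuting the arguments of an operator is free. By the proof of Theorem \ref{thm:free}, every term involving $f$, $g$ and $\R$ can be rewritten as an expression of this kind. Note that the iterated total derivative $\R^n[g]$, for $n\geq2$, is not a single derivative operator. It is a tuple of sums of such operators, applied to different sets of arguments.

\begin{lemma}\label{lem:lower}
Let $Y$ be one of $\mathcal S$, $\mathcal W$, $\mathcal B$, or the system of histories of one unary symbol. Let $V$ consist of two disjoint copies of $Y$, with symbols $f$ and $g$, and suppose that $\X_V\in\mathcal C$. Then any formula of order $n$ for $\mathcal C$ has inner cost at least the number of elements $f_{w(S)}$, for $\emptyset\neq S\subseteq[n]$, counted up to relabelling. Its outer cost is at least the number of elements $g_{w(P)}$, for partitions $P$ of $[n]$, counted up to relabelling.
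\end{lemma}
\begin{proof}
Let $U_q(L,i)\subseteq V_q(L,i)$ be the subspaces spanned by the relabellings of $f$, of $g$, and of the elements $\delta[f]$ and $\delta[g]$ used by the formula. Consider the elements of $T(\{x,b,a_1,\dots,a_{n-1}\})$ whose component at each shape in \eqref{eq:trees} lies in the image of $\bigotimes_\nu U_\nu$. They include the variables, and they are closed under linear combinations and under the operations in $U$, at arbitrary base points. So the value of the formula is such an element.

By Lemma \ref{lem:expand}, this value is the sum \eqref{eq:expand}. The summand for $P$ lies in a single shape, and this shape determines $P$, because it records which variables $a_j$ are attached to which node. The shape has no non-trivial automorphisms, since its leaves are distinct and every node has a leaf among its descendants. So the component at this shape is the non-zero pure tensor
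\[ g_{w(P)}\otimes\bigotimes_{S\in P}f_{w(S)}. \]
A non-zero pure tensor lies in a tensor product of subspaces only if each factor lies in the corresponding subspace. Hence all the elements $g_{w(P)}$ and $f_{w(S)}$ belong to $U$.

Let $O$ be the set of relabelling classes of the $g_{w(P)}$. Define a linear map from $V$ to $k^O$ by sending a basis element to its class if that class is in $O$, and to zero otherwise. We have shown that it maps $U$ onto $k^O$. It is invariant under relabelling and kills $f$, $g$ and every $\delta[f]$. So the image of $U$ is spanned by one vector for each operator applied to $g$, and the outer cost is at least $|O|$. The same argument applies to the inner cost.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k$ be any field and let $n\geq3$.
\begin{enumerate}[(i)]
\item For the class of all CRDCs, the least inner cost of a formula of order $n$ is $\Fib_{n+3}-2$. The least outer cost $G_n$ satisfies
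\[ \Bell_{n-1}-2n\,\Bell_{n-3}\ \leq\ G_n\ \leq\ \sum_{m=0}^{n-1}\Bell_m, \]
and so $G_n=(1+o(1))\Bell_{n-1}$. One formula attains both minima.
\item For the CRDCs satisfying the commutation rule, every formula of order $n$ has outer cost at least $\Bell_{n-2}$.
\item For the CRDCs satisfying the coherence rule, every formula of order $n$ has outer cost at least $(\lceil n/2\rceil-2)!$.
\item For the CRDCs satisfying the stable rule, the least inner and outer costs are $2n-1$ and $n$. Both are attained by \eqref{eq:BL}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Theorem \ref{thm:free}, words whose histories agree up to relabelling define the same operator in every CRDC, up to the names of the legs. So \eqref{eq:expand} attains both bounds of Lemma \ref{lem:lower} for the system of histories. It remains to count histories up to relabelling.

\emph{The inner cost.} Deleting the initial zeros of $w(S)$ and collapsing each run of zeros to a single zero does not change $f_{w(S)}$. Up to relabelling, what remains is described by its pattern of zero and non-zero letters. The patterns that occur are exactly the binary strings of length at most $n$ which begin with $1$ and avoid $00$. Their number is $\sum_{m=1}^n\Fib_{m+1}=\Fib_{n+3}-2$.

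We show that the history determines the pattern. Each maximal run of non-zero letters is read starting from a station with root $0$. A run of length one followed by $0$ is a push and a pop. It adds to that station a leg which is not the root of any station. Any other run, of length $m$, creates $m$ consecutive stations with non-zero roots. If it is followed by $0$, then $m\geq2$, and the letter $0$ pushes a further station with root $0$. The pattern can therefore be read off by going through the stations in order, counting at each station with root $0$ the legs in its set that are not roots of stations. This description is invariant under relabelling, because $0$ is the root of the first station.

\emph{The outer cost.} Call a partition of the vertices of a graph \emph{proper} if adjacent vertices lie in different blocks. We use the standard fact that a tree with $m$ vertices has $\Bell_{m-1}$ proper partitions. To see it, note that a new leaf either starts a block or joins one of $j-1$ out of the $j$ existing blocks. So the number of proper partitions with $j$ blocks is the Stirling number $S(m-1,j-1)$.

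Collapsing adjacent equal letters does not change $g_{w(P)}$, and leaves the word of a proper partition of a path with at most $n$ vertices. This gives the upper bound.

For the lower bound, start with the $\Bell_{n-1}$ proper partitions of the path $[n]$. Discard those whose word has a factor of the form $abab$ or $abaca$. For a given position of either factor, identifying the positions that must carry equal letters turns the path into a tree with $n-2$ vertices. So at most $2n\Bell_{n-3}$ partitions are discarded.

Let $w=w_1\cdots w_n$ be a remaining word. Any two positions $j$ with $w_j=w_{j-2}$ are at distance at least three. So $w$ factors uniquely into pieces $a$ and $aba$, where the long pieces end at exactly these positions. Directly after a push, the letter $w_j$ causes a pop exactly when $w_j=w_{j-2}$. Directly after a pop, the last station has at least two legs in its set, so the next letter causes a push. Hence each piece leaves exactly one station, with root $a$. Its set consists of the roots of the adjacent stations, together with $b$ if the piece is $aba$. This $b$ is not the root of an adjacent station, because $b\neq0$ and $w$ has no factor $baba$ or $abab$. So the history, up to relabelling, determines $w$ up to renaming letters, and hence determines $P$. This gives the lower bound.

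Finally, $\Bell_m/\Bell_{m-1}\sim m/\ln m$ by the asymptotic formula of \cite{MW}. So both bounds are $(1+o(1))\Bell_{n-1}$.

(ii) Apply Lemma \ref{lem:lower} to $\mathcal W$. If any three consecutive letters of $w(P)$ are distinct, then the walk of $g_{w(P)}$ is $0\,w(P)$, which determines $P$. In building such a partition, each element after the first two either starts a block or joins one of $j-2$ out of the $j$ existing blocks. So there are $\sum_jS(n-2,j-2)=\Bell_{n-2}$ such partitions.

(iii) Apply Lemma \ref{lem:lower} to $\mathcal B$. Put $m=\lceil n/2\rceil$, and consider the words
\[ 1\ p_2\ 2\ p_3\ 3\ \cdots\ p_m\ m,\qquad\text{where }1\leq p_j<j,\text{ and }p_j\neq p_{j-1}\text{ for }j\geq3. \]
There are $(m-2)!$ of them. After repeating the last letter if $n$ is even, each is $w(P)$ for a partition $P$ of $[n]$, up to renaming letters. The corresponding list is $(0,\{1\})(p_2,\{2\})\cdots(p_m,\{m\})$. A relabelling between two such lists must fix every leg, so they are pairwise inequivalent.

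(iv) Apply Lemma \ref{lem:lower} to $\mathcal S$. Up to relabelling, an element of $\mathcal S$ is determined by its number of legs and by whether its root is the origin. The sets $S$ containing $n$ give $n$ classes, the other sets give $n-1$, and the partitions give $n$. These are the costs of \eqref{eq:BL}.
\end{proof}

Theorem \ref{thm:main} also holds for the original definition of \cite{RDC}, which is the case $k=\mathbb N$. Every CRDC over $\Q$ is one over $\mathbb N$, and the formulas that attain the upper bounds were derived without subtraction or division.

For $n\leq2$, the expansion \eqref{eq:expand} coincides with \eqref{eq:BL}, so the stable rule is not needed. The first difference is at $n=3$. Omitting base points and naming each block by its least element, we have
\begin{align*}
\rho^{(3)}[g\circ f](b,a_1,a_2)={}&f_3\big(g_{123}(b,f_{10}(a_1),f_{20}(a_2))\big)+f_3\big(g_{13}(b,f_{120}(a_1,a_2))\big)\\
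&+f_{23}\big(g_{12}(b,f_{10}(a_1)),a_2\big)+f_{103}\big(g_{121}(b,f_{20}(a_2)),a_1\big)+f_{123}\big(g_1(b),a_1,a_2\big).
\end{align*}
The operators $f_{120}$, $f_{103}$ and $g_{121}$ do not occur in (BL$_3$), and the least inner and outer costs are $6$ and $4$ instead of $5$ and $3$. At $n=10$, the formula of Biggin and Lemay has costs $19$ and $10$, while any formula valid without the stable rule has costs at least $231$ and $\Bell_8=4140$.

\end{document}
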